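# When Do Random Samples Make Network Lasso Accurate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The network Lasso learns a clustered graph signal accurately when the sampled nodes resolve the clusters, which is a condition on network flows. We determine when random samples suffice. On every weighted graph, maximum flows yield a number $m^*$ which gives the required sample size up to a small change in the resolving constant and an unavoidable logarithm. We then locate the network Lasso solution itself, for any convex Lipschitz loss and any label distribution. It follows a deterministic convex problem in which the slope of the loss at each node is clipped at a flow capacity. The approximation needs no geometry or model for the graph, and its error does not depend on the number of nodes. It requires only that the graph has few bottlenecks at the scale of one sample, and this condition is necessary for the optimal values to agree. For random geometric graphs we obtain an all-or-nothing transition with its exact constant.

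## 1 Introduction

Many datasets come with a graph that links similar data points, while labels are available for only a few of them. The network Lasso (nLasso) [2] extends these labels to the whole graph by penalizing total variation. Jung, Tran Quang and Mara [1] showed that nLasso with the absolute loss is accurate if the sampling set *resolves* the clusters, that is, if it can absorb enough flow from their boundaries. They asked whether resolving sets have a simple characterization under probabilistic models, and they proposed extending the analysis to other losses. We address both problems for randomly drawn samples. Our results hold for each fixed graph, so they also apply to random graph models by conditioning.

One might hope to replace the random sampling set by its mean. This gives the wrong answer, because nLasso can disregard a sample by cutting it out of the graph. We show that the right correction is one number per node, its *capacity*. Our contributions are the following.

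- On every graph, capacities determine how many random samples are needed to resolve a partition (Theorem 2).
- On graphs with few bottlenecks, capacities determine the nLasso solution and optimal value to leading order, whether or not recovery succeeds (Theorem 5). For the optimal value, the bottleneck condition is also necessary (Theorem 6).
- On random geometric graphs this gives the critical number of labels and the continuum limit at criticality (Corollary 7).

Earlier analyses of total variation minimization give sufficient conditions, for a given sampling set [1, 3] or for a block model [4]. Bounds for minimum-cut classifiers with random labels [5, 6] are upper bounds in terms of the cut size. The work [7, 8] concerns sampling sets chosen by an algorithm.

Two general theories come closer. Cut sparsification [9, 10] justifies replacing the samples by their mean when connectivities exceed the weight of a sample by logarithmic factors. Our correction disappears in that regime. Random sets in polymatroids [11] are controlled through packings of spanning sets, and the main step of Theorem 2 replaces such packings by an explicit flow problem.

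For geometric graphs, the closest works are [13], which treats fully labeled data, and [14], which finds the order of the critical label rate for Laplacian regularization. Our capacity term is a graph analogue of the term that appears in the homogenization of perforated domains [15].

**Outline.** Section 2 sets up the problem and Section 3 states the results. Section 4 works out two examples. The proofs are in Section 5.

**Notation.** For a vector $\sigma$ indexed by nodes, $\sigma(A)=\sum_{i\in A}\sigma_i$. We write $1_A$ for the indicator signal of $A$ and $v_+=\max\{v,0\}$.

## 2 Problem Formulation

The data graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf W)$ is undirected, with $N$ nodes and positive edge weights.

### 2.1 Graph Signals

We scale graph signals so that $x\in[0,1]^{\mathcal V}$. Total variation and cut weight are
$$\|x\|_{\rm TV}=\sum_{\{i,j\}\in\mathcal E}W_{i,j}|x[i]-x[j]|,\qquad \operatorname{cut}(A)=\|1_A\|_{\rm TV}.$$
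A signal is *clustered* if it is constant on each cluster of a partition $\mathcal F$ of $\mathcal V$. The boundary $\partial\mathcal F$, assumed nonempty, consists of the edges between different clusters. Let $b_i$ be the total weight of the boundary edges at node $i$, and let $N_\partial$ count the nodes with $b_i>0$. Deleting the boundary edges leaves a graph $\mathcal G^\circ$ with cut function $\operatorname{cut}^\circ$.

### 2.2 Recovery via nLasso from Random Samples

Fix a probability vector $\mu$ on $\mathcal V$ with positive entries. We draw a Poisson number of nodes $i_1,i_2,\dots$, with mean $m$, independently from $\mu$. The numbers $n_i$ of samples at the nodes are then independent Poisson variables with means
$$p_i=m\mu_i .$$
Each sample at node $i$ carries an independent label in $[0,1]$, distributed as a given random variable $Y_i$. We denote the labels by $y_k$.

The loss $\ell(v,y)$ is continuous on $[0,1]^2$, and convex and $1$-Lipschitz in $v$. After subtracting a function of $y$, we may assume $\min_v\ell(v,y)=0$. Up to scaling, this covers the absolute loss, the squared loss, and the logistic loss on a bounded range. With regularization parameter $\lambda=1/K$, an nLasso solution $\hat x$ is any minimizer over $[0,1]^{\mathcal V}$ of
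$$J(x)=\|x\|_{\rm TV}+K\sum_k\ell(x[i_k],y_k).\tag{1}$$

## 3 When Do Random Samples Suffice?

Following [1], the samples *resolve* $\mathcal F$ with constants $K,L$ if every orientation of the boundary edges admits a flow with three properties. It carries $LW_{i,j}$ along each oriented boundary edge, its net value on every other edge is at most $W_{i,j}$, and its demand at node $i$ is at most $Kn_i$ in absolute value.

The exponentially many orientations reduce to one cut problem. Define the *deficit*
$$D(L)=\max_{A\subseteq\mathcal V}\big[Lb(A)-\operatorname{cut}^\circ(A)-Kn(A)\big]\ge0 .\tag{2}$$
An orientation delivers to each node a net amount $\sigma_i$ with $|\sigma_i|\le Lb_i$. By the max-flow min-cut theorem, the required flow exists exactly when $|\sigma(A)|\le\operatorname{cut}^\circ(A)+Kn(A)$ for every subset $A$ of a cluster. Orienting all boundary edges of that cluster inwards gives $\sigma(A)=Lb(A)$. Hence the samples resolve $\mathcal F$ if and only if $D(L)=0$.

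**Definition 1.** Given a graph and a vector $\sigma\ge0$, the *capacity* of node $i$ relative to $\sigma$ is
$$\min\Big\{K,\ \min_{B\ni i}\big[\operatorname{cut}(B)+\sigma(B)\big]\Big\}.$$

This is the largest flow, capped at $K$, that node $i$ can collect when each node $j$ supplies at most $\sigma_j$.

Let $f_i$ be the capacity of $i$ in $\mathcal G^\circ$ relative to $Lb$, and put
$$m^*(K,L)=\max_A\frac{Lb(A)-\operatorname{cut}^\circ(A)}{\sum_{i\in A}\mu_if_i},\tag{3}$$
where $A$ ranges over the sets with positive numerator. Thus $m^*$ is the least $m$ for which sinks of size $m\mu_if_i$ can absorb the supplies $Lb$. It is computed by $N$ maximum flows and one linear program.

**Theorem 2.** *Consider any data graph, partition and sampling distribution, and let $K,L>0$ and $\varepsilon\in(0,1)$. Put $m^*=m^*(K,L)$, $L'=(1-\varepsilon)L$ and $\rho=\exp(-\varepsilon m/(2m^*))$.*

*(a) The samples resolve $\mathcal F$ with constants $K,L$ with probability at most $m/m^*$.*

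*(b) The deficit satisfies $\mathbb E\,D(L')\le\rho L'b(\mathcal V)$.*

*(c) The samples resolve $\mathcal F$ with constants $K,(1-\varepsilon)^2L$ with probability at least $1-N_\partial\,\rho/\varepsilon$.*

Section 4.1 shows that (c) needs both a loss in $L$ and a logarithmic excess of $m$ over $m^*$. A small error relative to the boundary weight needs no logarithm.

**Corollary 3.** *Use the absolute loss and suppose $L'>1$. If $x$ is clustered and $y_k=x[i_k]+e_k$, then*
$$\mathbb E\|\hat x-x\|_{\rm TV}\le\frac{2}{L'-1}\Big(\rho L'b(\mathcal V)+(L'+1)K\,\mathbb E\sum_k|e_k|\Big).$$
*Conversely, there is a cluster $\mathcal C$ such that $1_{\mathcal C}$, sampled without noise, minimizes (1) with probability at most $m/m^*(K,1)$.*

We now turn to exact constants, general losses and arbitrary labels. No partition is involved. Let $\kappa_i$ be the capacity of $i$ in $\mathcal G$ relative to $Kp$, and define the deterministic functional
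$$\bar J(x)=\|x\|_{\rm TV}+\sum_ip_i\,\mathbb E\min_{v\in[0,1]}\big[K\ell(v,Y_i)+\kappa_i|x[i]-v|\big].\tag{4}$$
The inner minimum clips the slope of $K\ell$ at $\pm\kappa_i$. The absolute loss therefore receives the weight $\kappa_i$ in place of $K$, and the squared loss becomes a Huber loss.

**Definition 4.** Put $q_i=p_i\kappa_i/K\le p_i$ and let $0<\delta\le1/2$. A set $B$ is a *$\delta$-pocket* if $q(B)\ge\delta$ and $\operatorname{cut}(B)\le K/\delta$. The sampling is *$\delta$-diffuse* if every family of pairwise disjoint $\delta$-pockets has at most $\delta m$ members.

A pocket is a region that a bounded number of samples could detach from the graph. For example, the sampling is $\delta$-diffuse if $\delta m\ge1$ and every set with $\delta\le p(B)\le m/2$ has $\operatorname{cut}(B)>K/\delta$. With $K,\delta$ fixed, uniform $\mu$ and $1\ll m\ll N$, this holds on unweighted expanders and on cubic grids of dimension at least two.

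Our main result says that (1) then behaves like (4). Since $\bar J$ may have several minimizers, we compare $\hat x$ with two slightly tilted ones.

**Theorem 5.** *If the sampling is $\delta$-diffuse, then for every loss and all label distributions,*
$$|\mathbb E\min J-\min\bar J|\le60\,\delta^{1/3}Km .\tag{5}$$
*Moreover, let $\gamma\in(0,1]$ and let $x^\pm$ minimize $\bar J(x)\mp\gamma K\sum_ip_ix[i]$. Then*
$$\mathbb E\sum_i\mu_i\Big[(\hat x[i]-x^+[i])_++(x^-[i]-\hat x[i])_+\Big]\le\frac{240\,\delta^{1/3}}{\gamma}.\tag{6}$$

Here $Km$ is the natural scale of the loss term in (1). The hypothesis of Theorem 5 cannot be dispensed with.

**Theorem 6.** *For each $\delta$ there is $c(\delta)>0$ with the following property. If the sampling is not $\delta$-diffuse, then for the absolute loss and labels uniform on $\{0,1\}$,*
$$\mathbb E\min J\le\min\bar J-c(\delta)Km .$$

Consequently, along any sequence of graphs and sampling parameters, $\mathbb E\min J=\min\bar J+o(Km)$ holds for all losses and labels if and only if, for each $\delta$, the sampling is eventually $\delta$-diffuse.

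## 4 Examples

### 4.1 Chain Graph

Close a chain into a ring of $r\ge2$ equal clusters, each with at least two nodes. Use weight $1$ inside clusters and $1/2$ between them. Let $\mu$ be uniform, $K=2$ and $L\le2$. Then $f_i=L$ and $m^*=r$. The samples resolve the partition exactly when they meet every cluster, which has probability $(1-e^{-m/r})^r$. So the logarithm in Theorem 2(c) is needed. For $m=r$ every cluster is a pocket, so Theorem 2 applies where Theorem 5 does not.

Next take a chain of four nodes with unit weights, split in the middle. Let $K=2$ and $L=1+\eta$ with $0<\eta<1$, and give each middle node probability $\eta/2$ and each end node $(1-\eta)/2$. Then $m^*\le4$. Resolving with this same $L$ requires both middle nodes, and hence order $1/\eta$ samples. So some loss in $L$ is needed too.

### 4.2 Geometric Network

Let $X_1,\dots,X_N$ be independent uniform points in $Q=(0,1)^d$, $d\ge2$. Join points at distance less than $r$ by edges of unit weight, where $r\to0$ and $Nr^d/\log^2N\to\infty$. With $\omega_d$ the volume of the unit ball, the typical degree is $\Delta=\omega_dNr^d$. Take $\mu$ uniform and, for fixed $a,\beta>0$,
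$$m=aNr,\qquad K=\beta\Delta .$$
Let $Y_i$ be distributed as $Y(X_i)$, where the law of $Y(z)$ is weakly continuous at almost every $z$. For $u:Q\to[0,1]$ with total variation $|Du|$ in $Q$, define
$$E(u)=c_d|Du|+a\int_Q\mathbb E\min_{v}\big[\beta\ell(v,Y(z))+|u(z)-v|\big]dz,\qquad c_d=\frac{\omega_{d-1}}{(d+1)\omega_d}.$$
We write $x\to u$ if the empirical measure of the pairs $(X_i,x[i])$ converges weakly to the law of $(X_1,u(X_1))$. This is the $TL^1$ convergence of [12].

**Corollary 7.** *If $E$ has a unique minimizer $u^*$, then $\hat x\to u^*$ in probability.*

*In particular, let $S$ be a ball of radius $R$ whose closed concentric double lies in $Q$. Use the absolute loss, and let the labels be the values of $1_S$, flipped with probability $\eta<1/2$. Put*
$$a_c=\frac{d\,c_d}{R\,(1-2\eta)\min\{\beta,1\}} .$$
*Then $\hat x\to1_S$ if $a>a_c$, and $\hat x\to0$ if $a<a_c$.*

For a disc in the plane, clean labels and $\beta\ge1$, the threshold is $4Nr/(3\pi R)$ samples. Replacing the samples by their mean would put $\beta$ in place of $\min\{\beta,1\}$. It would wrongly predict that a small $\lambda$ can make up for any shortage of labels.

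## 5 Proofs

Theorems 2 and 5 both rest on one inequality for overlapping cuts. We combine it with several known devices: reverse deletion as used for feedback vertex sets [18], the Poisson clock argument for submodular functions [19], interpolation as used for diluted spin systems [20], and decomposition into level sets [16].

Both proofs use the Poisson derivative formula [23, Ch. 19]. If $\Pi_t$ is a Poisson process with finite intensity $t\nu$, and adding a point changes $F$ by a bounded amount, then
$$\frac{d}{dt}\mathbb EF(\Pi_t)=\int\mathbb E\big[F(\Pi_t+z)-F(\Pi_t)\big]\,\nu(dz).\tag{7}$$

### 5.1 The Overlap Inequality

For a finite family of node sets $B_k$, call $B_k^*=B_k\setminus\bigcup_{l\ne k}B_l$ the *private part* of $B_k$. Let $Z_j$ be the set of nodes lying in at least $j$ members. Every vector $\sigma$ satisfies $\sum_k\sigma(B_k)=\sum_{j\ge1}\sigma(Z_j)$.

**Lemma 8.** *In any undirected graph,*
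$$\sum_{j\ge1}\operatorname{cut}(Z_j)\le\sum_k\operatorname{cut}(B_k),\tag{8}$$
$$\sum_k\operatorname{cut}(B_k^*)+\sum_{j\ge3}\operatorname{cut}(Z_j)\le\sum_k\operatorname{cut}(B_k).\tag{9}$$

Inequality (8) is standard, and so is (9) for three sets [17].

*Proof.* Fix an edge, and let $S,T$ index the members containing its two endpoints. The right sides count this edge $|S\triangle T|$ times. The left side of (8) counts it $\big||S|-|T|\big|$ times, which proves (8).

For (9) we may assume $S\ne T$. The left side counts the edge
$$1[|S|=1]+1[|T|=1]+\big|\max\{|S|,2\}-\max\{|T|,2\}\big|$$
times. If $|S|=|T|=1$, this equals $2=|S\triangle T|$. In every other case it is at most $\big||S|-|T|\big|$. ∎

### 5.2 Proof of Theorem 2 and Corollary 3

The key step is that, whatever costs are placed on the nodes, some resolving configuration costs little more than $m^*$ random samples.

**Lemma 9.** *For all costs $c_i\ge0$ there are counts $n_i'$ with $D(L')=0$ and*
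$$\sum_ic_in'_i\le\frac{2m^*}{\varepsilon}\sum_ic_i\mu_i .$$

*Proof.* Discard the components of $\mathcal G^\circ$ on which $b$ vanishes. Then all $f_i>0$. Attach to each node more than $Lb(\mathcal V)/K$ pendant *copies*, by edges of weight $K$. In this proof $\operatorname{cut}$ refers to the enlarged graph, and $b=0$ on copies.

Put $h=\operatorname{cut}-L'b$. Call a set $T$ of copies *sufficient* if $h(A)\ge0$ for all $A$ disjoint from $T$. This says exactly that the counts of $T$ have $D(L')=0$. The set of all copies is sufficient.

Give node $i$ and its copies the price $c_i/f_i$. Scan the copies in order of decreasing price, and delete each one whose removal leaves a sufficient set. Let $T$ be the final set and $n'$ its counts.

Fix $\tau\ge0$. Let $v_k$ be the members of $T$ with price above $\tau$. Let $T_\tau$ consist of these and of all copies with price at most $\tau$. It contains $T$, so it is sufficient. It was contained in the current set when $v_k$ was scanned, so $T_\tau\setminus\{v_k\}$ is not sufficient. Hence there are sets $B_k$ with
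$$h(B_k)<0,\qquad B_k\cap T_\tau=\{v_k\}.$$
Then $v_k\in B_k^*$. For $j\ge2$ the set $Z_j$ avoids $T_\tau$, so $h(Z_j)\ge0$. Inequality (9) gives
$$\sum_k\operatorname{cut}(B_k^*)\le\sum_kL'b(B_k)-\sum_{j\ge3}L'b(Z_j)=L'b(Z_1)+L'b(Z_2).$$
Any set $B$ containing a copy of $i$ has $\operatorname{cut}(B)+Lb(B)\ge f_i$, because it either contains $i$ or cuts an edge of weight $K$. The private parts partition $Z_1\setminus Z_2$. Therefore
$$\sum_{i:\,c_i/f_i>\tau}n_i'f_i\le\sum_k\big[\operatorname{cut}(B_k^*)+Lb(B_k^*)\big]\le2Lb(Z_1).$$

By (8), $h(Z_1)\le0$. So $U=Z_1\cap\mathcal V$ satisfies $\operatorname{cut}^\circ(U)\le L'b(U)$, and (3) gives
$$\varepsilon Lb(Z_1)\le Lb(U)-\operatorname{cut}^\circ(U)\le m^*\sum_{i\in U}\mu_if_i .$$
No $B_k$ contains a node of price at most $\tau$, since it would cut the edges to all its copies and have $h(B_k)>0$. We conclude that
$$\sum_{i:\,c_i/f_i>\tau}n_i'f_i\le\frac{2m^*}{\varepsilon}\sum_{i:\,c_i/f_i>\tau}\mu_if_i .$$
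Integrating over $\tau\ge0$ proves the lemma. ∎

*Proof of Theorem 2.* (a) The numerator and denominator of (3) are additive over clusters, so some maximizer $A$ lies in one cluster $\mathcal C$. Suppose that no subset of $\mathcal C$ has a positive bracket in (2). Then the supplies $Lb$ in $\mathcal C$ can be routed to the samples. Node $i$ absorbs at most $Kn_i$, and at most $\operatorname{cut}^\circ(B)+Lb(B)$ for each $B\ni i$. It thus absorbs at most $n_if_i$, and
$$\sum_{i\in A}n_if_i\ge Lb(A)-\operatorname{cut}^\circ(A)=m^*\sum_{i\in A}\mu_if_i .$$
By Markov's inequality this event has probability at most $m/m^*$.

(b) For $S\subseteq\mathcal V$, let
$$F_S(n)=\min_A\big[L'b(S\setminus A)+\operatorname{cut}^\circ(A)+Kn(A)\big]$$
be the maximum flow from the supplies $L'b$ in $S$ to the samples. A maximum flow value is nondecreasing and submodular in the set of sources, and also in the set of sinks [21]. Here each sample is a separate sink attached by an edge of weight $K$.

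Apply Lemma 9 with $c_i=F_S(n+1_{\{i\}})-F_S(n)$. Submodularity gives
$$L'b(S)-F_S(n)=F_S(n+n')-F_S(n)\le\sum_in_i'c_i\le\frac{2m^*}{\varepsilon}\sum_i\mu_ic_i .$$
By (7), $\mathbb E\sum_i\mu_ic_i$ is the derivative of $\mathbb EF_S$ with respect to $m$. Integrating this differential inequality yields
$$\mathbb EF_S(n)\ge(1-\rho)L'b(S)\quad\text{for all }S.\tag{10}$$
Since $D(L')=L'b(\mathcal V)-F_{\mathcal V}(n)$, part (b) follows.

(c) The polymatroid $P(n)=\{\sigma\ge0:\sigma(S)\le F_S(n)\text{ for all }S\}$ consists of the supply vectors $\sigma\le L'b$ that the samples can absorb. Only finitely many different $P(n)$ occur, since counts above $L'b(\mathcal V)/K$ are interchangeable.

The polymatroid of a sum of rank functions is the Minkowski sum of their polymatroids [22, Ch. 44]. By (10) we can therefore choose $\sigma\in P(n)$, as a function of $n$, with $\mathbb E\sigma=(1-\rho)L'b$. At a boundary node, Markov's inequality for $L'b_i-\sigma_i\ge0$ shows that $\sigma_i<(1-\varepsilon)L'b_i$ has probability at most $\rho/\varepsilon$. If this happens at no node, then $D((1-\varepsilon)L')=0$. ∎

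*Proof of Corollary 3.* Put $z=\hat x-x$. Split $\|z\|_{\rm TV}=\|z\|_\partial+\|z\|_\circ$ into boundary and interior edges, and write $e=\sum_k|e_k|$. As in [1], the inequality $J(\hat x)\le J(x)$ gives
$$K\sum_k|z[i_k]|+\|z\|_\circ\le\|z\|_\partial+2Ke .$$
Integrating (2) over the sets $\{|z|>s\}$, $0\le s\le1$, gives
$$L'\|z\|_\partial\le L'\sum_ib_i|z[i]|\le K\sum_k|z[i_k]|+\|z\|_\circ+D(L').$$
Hence $(L'-1)\|z\|_\partial\le D(L')+2Ke$ and $\|z\|_{\rm TV}\le2\|z\|_\partial+2Ke$. Now apply Theorem 2(b).

For the converse, take the cluster $\mathcal C$ from the proof of (a) with $L=1$. For $A\subseteq\mathcal C$,
$$J(1_{\mathcal C})-J(1_{\mathcal C\setminus A})=b(A)-\operatorname{cut}^\circ(A)-Kn(A).$$
Optimality of $1_{\mathcal C}$ thus implies the event bounded in that proof. ∎

### 5.3 Proof of Theorem 5

We first treat a single level set. Let each sample at node $i$ carry an independent slope $\xi\in[-K,K]$, with a law depending on $i$. Say that $A$ *opposes* $(i,\xi)$ if $\xi\ge0$ and $i\in A$, or if $\xi<0$ and $i\notin A$. Define
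$$\mathcal L(A)=\sum_k|\xi_k|\,1[A\text{ opposes }(i_k,\xi_k)],$$
$$\bar{\mathcal L}(A)=\sum_ip_i\,\mathbb E\big(\min\{|\xi|,\kappa_i\}\,1[A\text{ opposes }(i,\xi)]\big).$$

**Lemma 10.** *If the sampling is $\delta$-diffuse and $\psi$ is a deterministic vector with $|\psi_i|\le Kp_i$, then*
$$\Big|\mathbb E\min_A(\operatorname{cut}+\mathcal L+\psi)(A)-\min_A(\operatorname{cut}+\bar{\mathcal L}+\psi)(A)\Big|\le60\,\delta^{1/3}Km .$$

*Proof.* The idea is that, in an optimal cut, moving a typical node $i$ to the other side costs about $\kappa_i$, once costs are capped at $K$. Put $\alpha=\delta^{1/3}$.

**Step 1: interpolation.** Let $\theta$ be uniform on $[0,\alpha K]$ and independent of the samples. Form $\mathcal L_t$ from a sample with means $tp_i$, and put
$$H_t=\operatorname{cut}+\psi-\theta p+\mathcal L_t+(1-t)\bar{\mathcal L},\qquad\Phi(t)=\mathbb E\min H_t .$$
The term $-\theta p$ lowers a minimum by an amount between $0$ and $\alpha Km$. It therefore suffices to prove $|\Phi(1)-\Phi(0)|\le59\alpha Km$.

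Fix $t<1$. Among the minimizers of $H_t$, let $A$ have the largest value of $\bar{\mathcal L}$. Let $g_i$ be the least value of $H_t(A')-H_t(A)$ over sets $A'$ that differ from $A$ at node $i$.

A new sample $(i,\xi)$ raises the minimum by $\min\{|\xi|,g_i\}$ if $A$ opposes it, and by zero otherwise. Decreasing the coefficient of $\bar{\mathcal L}$ lowers the minimum at rate $\bar{\mathcal L}(A)$. The function $\Phi$ is Lipschitz, and (7) with dominated convergence shows that its right derivative is
$$\mathbb E\sum_ip_i\big(\min\{|\xi|,g_i\}-\min\{|\xi|,\kappa_i\}\big)1[A\text{ opposes }(i,\xi)],$$
where $\xi$ is a fresh slope at $i$. So it suffices to show
$$\mathbb E\sum_ip_i\big|\min\{K,g_i\}-\kappa_i\big|\le59\alpha Km.\tag{11}$$

Up to a constant, $H_t=\operatorname{cut}+\varphi$ for a random vector with $\mathbb E|\varphi_i|\le3Kp_i$. Put $\Lambda=\sum_i|\varphi_i|$, so that $\mathbb E\Lambda\le3Km$. Comparing $A$ with $\emptyset$ and with $\mathcal V$ gives $2\operatorname{cut}(A)\le\Lambda$.

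**Step 2: costs above the capacity.** Only nodes with $\kappa_i<K$ matter here. For each, let $B_i$ be an inclusion-minimal minimizer of $w=\operatorname{cut}+Kp$ among the sets containing $i$.

These sets are nested or disjoint. If $j\in B_i$, submodularity of $w$ shows that $B_i\cap B_j$ is a minimizer for $j$, so $B_j\subseteq B_i$. If $j\notin B_i$ and $i\notin B_j$, the inequality $w(B_i\setminus B_j)+w(B_j\setminus B_i)\le w(B_i)+w(B_j)$ and minimality force $B_i\cap B_j=\emptyset$.

Testing $A\setminus B_i$ or $A\cup B_i$ gives $g_i\le\operatorname{cut}(B_i)+\sum_{j\in B_i}|\varphi_j|$. Hence
$$\mathbb E(g_i-\kappa_i)_+\le3Kp(B_i)\le3\kappa_i .$$
Nodes with $p(B_i)\le\alpha$ thus contribute at most $3\alpha Km$ to (11).

For the other nodes, the maximal sets $B_i$ are disjoint and satisfy $\alpha<p(B_i)<1$ and $\operatorname{cut}(B_i)<K$. There are at most $m/\alpha$ of them, and at most $\delta m$ have $q(B_i)\ge\delta$. Their union has $q$-measure at most $\delta m+\delta m/\alpha\le2\alpha m$. Since $p_i\kappa_i=Kq_i$, these nodes contribute at most $6\alpha Km$. The total for this step is $9\alpha Km$.

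**Step 3: costs below the capacity.** Let $U$ be $A$ or its complement, and put $X=\{i\in U:g_i<\kappa_i\}$. It remains to prove, for each of the two choices of $U$, that
$$\mathbb E\sum_{i\in X}p_i(\kappa_i-g_i)\le25\alpha Km.\tag{12}$$
For $B\subseteq U$ define
$$g(B)=H_t(A\triangle B)-H_t(A)=\operatorname{cut}(B)-\chi(B),\qquad\chi_i=2\sum_{j\notin U}W_{i,j}\pm\varphi_i,$$
with the plus sign when $U=A$. The function $g$ is nonnegative and submodular, hence subadditive. Also $\sum_{i\in U}|\chi_i|\le2\Lambda$. For any family of subsets $C_k$ of $U$, inequality (9) and $g(Z_j)\ge0$ give
$$\sum_k\operatorname{cut}(C_k^*)\le\sum_kg(C_k)+\chi(Z_1)+\chi(Z_2)\le\sum_kg(C_k)+4\Lambda.\tag{13}$$

Since $A$ minimizes the submodular function $H_t$, replacing a set $A'$ by $A'\cap A$ or $A'\cup A$ does not increase $H_t$. Hence $g_i=\min\{g(B):i\in B\subseteq U\}$ for $i\in U$. Let $C_i$ be an inclusion-minimal minimizer. As in Step 2,
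$$j\in C_i\ \Longrightarrow\ C_j\subseteq C_i.\tag{14}$$

Choose $I\subseteq X$ to maximize $q(\bigcup_{i\in I}C_i)-\delta|I|$, and let $Z=\bigcup_{i\in I}C_i$. Removing or adding one index cannot improve this quantity. So every private part of this family has $q$-measure at least $\delta$, and
$$q(C_i\setminus Z)\le\delta\quad\text{for all }i\in X.\tag{15}$$

**Step 4: the set $Z$ is small.** By diffuseness, all but $\delta m$ of these private parts have cut weight above $K/\delta$. As $g(C_i)<K$, inequality (13) yields
$$(|I|-\delta m)K/\delta\le K|I|+4\Lambda .$$
Therefore $g(Z)\le K|I|\le2\delta(Km+4\Lambda)$, and $\mathbb Eg(Z)\le26\delta Km$.

The random tilt turns this cost bound into a size bound. Put $h=5\alpha^2K$. For $U=A$, let $A'$ minimize $H_t+hp$. Then
$$H_t(A)+hp(A')\le(H_t+hp)(A')\le(H_t+hp)(A\setminus Z),$$
and so
$$p(Z)\le g(Z)/h+p(A)-p(A').$$
Fix the samples. For all but finitely many tilts $\theta\in\mathbb R$, all minimizers have the same $p$-measure $M(\theta)\in[0,m]$, namely the negative derivative of the minimum. Thus $p(A)-p(A')=M(\theta)-M(\theta-h)$ almost surely. The integral of this difference over $[0,\alpha K]$ telescopes to at most $hm$. It follows that
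$$\mathbb E\,p(Z)\le\frac{26\delta Km}{h}+\frac{hm}{\alpha K}\le11\alpha m .$$
For $U=\mathcal V\setminus A$, the same argument applies with $H_t-hp$ and $A\cup Z$. The nodes of $Z$ contribute at most $11\alpha Km$ to (12).

**Step 5: the remaining nodes.** Let $X'=\{i\in X:\kappa_i-g_i>\alpha K\}$. The nodes outside $X'$ contribute at most $\alpha Km$.

Let $I'\subseteq X'$ contain one index for each distinct inclusion-maximal set among the $C_i$, $i\in X'$. These sets cover $X'$. By (14), each $i\in I'$ lies in its private part $C_i^*$ within this family, so $\kappa_i\le\operatorname{cut}(C_i^*)+Kp(C_i^*)$. Now (13) gives
$$\alpha K|I'|\le\sum_{i\in I'}(\kappa_i-g_i)\le4\Lambda+Km .$$
By (15), $\mathbb E\,q(X'\setminus Z)\le\delta\,\mathbb E|I'|\le13\alpha^2m$. These nodes therefore contribute at most $13\alpha Km$. Adding $11+1+13$ proves (12), and hence (11). ∎

*Proof of Theorem 5.* For $s\in(0,1)$, give a sample with label $y$ the slope $\xi=K\partial_v\ell(s,y)$, using right derivatives. Let $H^s=\operatorname{cut}+\mathcal L$ and $\bar H^s=\operatorname{cut}+\bar{\mathcal L}$ be the resulting set functions. The inner minimum in (4) has minimum value zero, and its derivative is $\xi$ clipped to $[-\kappa_i,\kappa_i]$. The coarea formula therefore gives
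$$J(x)=\int_0^1H^s(\{x>s\})\,ds,\qquad\bar J(x)=\int_0^1\bar H^s(\{x>s\})\,ds .$$

For any measurable family of sets $A_s$, the signal $x=\int_0^11_{A_s}ds$ satisfies $J(x)\le\int_0^1H^s(A_s)\,ds$. This holds because total variation is convex and the slopes are nondecreasing in $s$. Hence $\min J=\int_0^1\min H^s\,ds$. The same identity holds for $\bar J$ and its linear tilts. Integrating Lemma 10 with $\psi=0$ proves (5).

It also follows that $A_s^+=\{x^+>s\}$ minimizes $\bar H^s-\gamma Kp$ for almost every $s$. For any $A$, submodularity then gives
$$\bar H^s(A)-\bar H^s(A\cap A_s^+)\ge\bar H^s(A\cup A_s^+)-\bar H^s(A_s^+)\ge\gamma Kp(A\setminus A_s^+).$$
With $\psi^s(A)=-\gamma Kp(A\setminus A_s^+)$, this shows $\min(\bar H^s+\psi^s)\ge\min\bar H^s$. On the other hand,
$$\gamma K\sum_ip_i(\hat x[i]-x^+[i])_+\le\min J-\int_0^1\min(H^s+\psi^s)\,ds .$$
By (5) and Lemma 10, the right side has expectation at most $120\,\delta^{1/3}Km$. The reflection $x\mapsto1-x$ gives the same bound for $x^-$. Adding the two proves (6). ∎

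### 5.4 Proof of Theorem 6

Here $\min\bar J=\frac12\sum_ip_i\kappa_i$. There are more than $\delta m$ disjoint pockets, and more than $\delta m/2$ of them have $p(B)\le2/\delta$. Keep only these.

Condition on the samples labeled $1$, and build a set $A$ as follows. For such a sample at node $i$, add the set $B_i$ of Step 2 to $A$ if $\kappa_i<K$, and otherwise accept a loss of at most $K$. Adding a set $B$ costs at most $\operatorname{cut}(B)+Kp(B)/2$ in expectation over the samples labeled $0$. Each sample labeled $1$ is thus charged at most its capacity.

Let $S_B$ be the sum of these capacities over the samples in a pocket $B$. We may instead cover all of those samples by adding $B$ itself, at cost at most $2K/\delta$. Taking the cheaper option in each pocket gives
$$\mathbb E\min J\le\mathbb EJ(1_A)\le\min\bar J-\sum_B\mathbb E(S_B-2K/\delta)_+ .$$

The nodes of $B$ with $\kappa_i<\delta^2K/4$ have $q$-measure at most $\delta/2$. The other nodes of $B$ therefore have $p$-measure at least $\delta/2$. Hence $S_B$ stochastically dominates $\delta^2K\Pi/4$, where $\Pi$ is Poisson with mean $\delta/4$. The theorem follows with
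$$c(\delta)=\tfrac\delta2\,\mathbb E\big(\delta^2\Pi/4-2/\delta\big)_+>0.\qquad∎$$

### 5.5 Proof of Corollary 7

*Capacities and diffuseness.* Tile $Q$ by cubes of side $1/\lceil2\sqrt d/r\rceil$. Points in the same cell or in face-adjacent cells are neighbors. By Chernoff's bound, two facts hold almost surely for large $N$. Every cell has at least $2c\Delta$ points, for a constant $c>0$. All points at distance at least $r$ from $\partial Q$ have degree $(1+o(1))\Delta$.

Given $B$, color each cell according to whether $B$ or its complement holds a majority there, breaking ties arbitrarily. If two adjacent cells differ, then $\operatorname{cut}(B)\ge(c\Delta)^2$. Otherwise every node on the minority side has at least $c\Delta$ cut edges. Thus
$$\operatorname{cut}(B)\ge c\Delta\min\{c\Delta,|B|,N-|B|\}.$$
For fixed $\delta$, a set with $\operatorname{cut}(B)\le K/\delta$ has bounded size or a complement of bounded size. Since $p_i=ar\to0$, only the second kind can be a pocket, and no two such sets are disjoint. As $m\to\infty$, the sampling is eventually $\delta$-diffuse.

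Likewise, a set $B\ni i$ with $\operatorname{cut}(B)+Kp(B)<K$ has bounded size, so $\operatorname{cut}(B)\ge\deg(i)-O(1)$. Comparing with $B=\{i\}$ gives $\kappa_i=\min\{K,\deg(i)\}+o(\Delta)$ uniformly in $i$.

*The limit.* We use the following results of [12], which hold almost surely. The functional $\|x\|_{\rm TV}/(N^2r^{d+1})$ Γ-converges in $TL^1$ to $\frac{\omega_{d-1}}{d+1}|Du|$. Bounded sequences on which it is bounded are relatively compact. If $x\to u$ and $x'\to u'$, then $N^{-1}\sum_i|x[i]-x'[i]|\to\|u-u'\|_1$.

Divide $\bar J$ by $\Delta Nr$. By the estimate for $\kappa_i$ and the continuity assumption on the labels, its loss term converges to that of $E$ whenever $x\to u$. Here we use that clipping the slope of $\beta\ell$ at $\min\{\beta,1\}$ or at $1$ gives the same function. So the signals $x^\pm$ are relatively compact, and their limit points minimize $E(u)\mp\gamma\beta a\int u$.

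As $\gamma\to0$, these minimizers tend to $u^*$ in $L^1$, by compactness in $BV$ and uniqueness. Apply (6) conditionally on the points, and let $N\to\infty$, then $\delta\to0$, then $\gamma\to0$. This gives $\hat x\to u^*$ in probability.

*The ball.* We adapt the disc example of [16]. Up to an additive constant,
$$E(u)/c_d=|Du|+w\|u-1_S\|_1,\qquad w=a(1-2\eta)\min\{\beta,1\}/c_d .$$
Center the coordinates at $S$ and put
$$\zeta(z)=\frac{z}{|z|}\min\Big\{\frac{|z|}R,\Big(2-\frac{|z|}R\Big)_+\Big\}.$$
This field has compact support in $Q$ and $|\zeta|\le1$. Its divergence is $d/R$ on $S$, and at most $(d-1)/R$ in absolute value elsewhere. Hence $|Du|\ge\int u\operatorname{div}\zeta$, with equality for $u=1_S$.

If $w>d/R$, this gives
$$|Du|+w\|u-1_S\|_1\ge|D1_S|+(w-d/R)\|u-1_S\|_1,$$
so $1_S$ is the unique minimizer. If $w<d/R$, applying the bound to the fraction $wR/d$ of $|Du|$ gives
$$|Du|+w\|u-1_S\|_1\ge w|S|+\Big(1-\frac{wR}d\Big)|Du|+\frac wd\int_{Q\setminus S}u ,$$
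so $0$ is the unique minimizer. Finally, $w=d/R$ corresponds to $a=a_c$. ∎

## 6 Conclusions

A random sample contributes to nLasso in proportion to the flow its node can collect. On every graph, this gives the number of samples needed to resolve a partition, within the losses stated in Theorem 2. Under diffuse sampling it also gives the solution to leading order, for every convex Lipschitz loss, through the deterministic problem (4).

Some questions remain open. We have not tried to optimize the exponent $1/3$ or the constants in Theorem 5. On graphs with many pockets, Theorem 6 shows that a different deterministic problem would be needed to obtain exact constants. Our proofs also rely on level sets, so vector-valued signals call for a different argument.
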